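# Bounded Unbiased Estimation for SDE Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized multilevel estimators remove the discretization bias from Monte Carlo computations for stochastic differential equations (SDEs), but they are in general unbounded. We ask whether an unbiased estimator can be bounded by a constant and still have finite expected work. We construct such an estimator for every Lipschitz payoff and every multi-dimensional SDE whose coefficients are bounded together with three derivatives. No ellipticity or commutativity is assumed, and the class contains equations that cannot be sampled exactly. With $r$ derivatives, the work exceeds $t$ with probability $O(t^{-r/2})$, and no algorithm can raise this exponent above $(r+1)/2$. For smooth payoffs we give a second construction that needs only discrete random variables. Consequences include nonnegative unbiased estimators and exact sampling of noisy observations of degenerate diffusions.

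## 1 Introduction

Some of the most useful tools of simulation require bounded samples. When an unbiased estimator lies in a known interval, 1) Hoeffding's inequality gives confidence intervals that are valid at every sample size, and 2) each sample can be turned into a coin flip and used inside an exact algorithm such as acceptance-rejection. Unbiasedness alone is no substitute. For example, no general procedure converts real-valued unbiased estimators of a positive quantity into nonnegative ones (Jacob and Thiery 2015).

Our concern is the computation of $\alpha=\mathbf Ef(X(1))$, where

$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),\qquad X(0)=x_0\in\mathbb R^d, \tag{1}$$

and $B$ is an $m$-dimensional standard Brownian motion. Rhee and Glynn (2015) remove the discretization bias by randomizing the telescoping sum that underlies multilevel Monte Carlo (Giles 2008); see also McLeish (2011). Their estimators have finite variance and finite expected work when the scheme has strong order above $1/2$, or when the antithetic construction of Giles and Szpruch (2014) applies. However, a rare level receives a large weight, while the difference at that level is small only on average. The estimators are therefore unbounded in general. Is this a necessary price for unbiasedness at finite expected work?

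Two lines of earlier work bear on the question. The first is exact sampling, which answers it for bounded $f$ wherever it applies at finite expected cost. Beskos and Roberts (2005) treat scalar equations. Blanchet and Zhang (2020) treat uniformly elliptic equations, at infinite expected cost, and point out that the Rhee–Glynn estimators do not preserve positivity. See Blanchet et al. (2026) for more recent work. No such method can cover all degenerate equations (Proposition 3 below). The unbiased estimators of Andersson and Kohatsu-Higa (2017) and Henry-Labordère et al. (2017) also need an invertible diffusion matrix.

The second line is simulation with sure error bounds (Blanchet et al. 2017). It allows degeneracy, and it gives bounded unbiased estimators for bounded Lipschitz payoffs through the method of Łatuszyński et al. (2011). But a tolerance $\eta$ is then needed with probability of order $\eta$, and costs at least of order $\eta^{-2}$ time steps. The expected work is again infinite.

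We show that boundedness and finite expected work can be had together, with no condition on the rank of $\sigma$. The idea is to change the law of the driving noise at every time step, in favor of increments that enlarge the discretization error. The likelihood ratio then turns an error bound that holds on average into one that holds on every path. To our knowledge, this gives the first bounded unbiased estimator with finite expected work for general multi-dimensional SDEs. It is bounded even when $f$ is not.

Section 2 introduces the change of measure. Section 3 applies it to SDEs and contains the main results. Section 4 shows that the resulting tail for the work is nearly optimal, and Section 5 draws consequences for exact sampling. A supplement provides a sampler for iterated integrals.

## 2 A Simple Change of Measure and Bounded Estimation

This section explains why error bounds alone cannot produce a bounded estimator, and what additional structure can. We write $\tau$ for the work. Real arithmetic, elementary functions, uniform random variables (rv's), and evaluations of $f$, $\mu$, $\sigma$ and the derivatives of $\mu$ and $\sigma$ have unit cost. The constant $C$ may change from line to line.

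Suppose that $Y_n\to Y$ and $\alpha=\mathbf EY$. Call a procedure *black-box* if it learns about the problem only by inspecting terms of independent copies of $(Y_n:n\ge0)$. It may choose the terms adaptively, and the $n$'th term costs at least $t_n$, where $t_n\uparrow\infty$. The three estimators of Rhee and Glynn are black-box, as is anything computed from replicates of them.

**Proposition 1.** *Let $(b_n)$ be any positive sequence. Suppose that a black-box estimator satisfies $\mathbf EZ=\mathbf EY$ and $|Z|\le M$ for every convergent $[0,1]$-valued sequence with $\|Y_n-Y\|_q\le\sqrt q\,b_n$ for all $n\geq 0$ and $q\ge1$. Then $\mathbf E\tau=\infty$ for the zero sequence.*

Thus no strong order is high enough, even with sub-Gaussian errors. We will use instead the fact that a discretization is a Markov chain. Let $(S_j:0\le j\le T)$ have transition kernels $P_j$ and a deterministic initial state. Given positive functions $V_j$, define

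$$\tilde P_j(s,ds')=\frac{V_{j+1}(s')\,P_j(s,ds')}{(P_jV_{j+1})(s)}. \tag{2}$$

**Theorem 1.** *Suppose that $P_jV_{j+1}\le c_jV_j$ for $j<T$ and that $|g|\le bV_T$. Generate $(\tilde S_j)$ from $S_0$ using (2), and set*

$$D=g(\tilde S_T)\prod_{j<T}\frac{(P_jV_{j+1})(\tilde S_j)}{V_{j+1}(\tilde S_{j+1})}.$$

*Then $\mathbf ED=\mathbf Eg(S_T)$ and $|D|\le b\,V_0(S_0)\prod_{j<T}c_j$.*

Kernels of the form (2), analyzed through Lyapunov inequalities, are standard in rare-event simulation; see Blanchet and Glynn (2008). What is specific to our use is the choice of $V_j$, which will measure the normalized discretization error. The resulting rv's are combined by the single-term estimator of Rhee and Glynn.

**Proposition 2.** *Let $s>p>1$. Suppose that $|D_n|\le b2^{-pn}$, that $\sum_{n\ge0}\mathbf ED_n=\alpha$, and that the work needed for $D_n$ has $L^s$ norm $O(2^n)$. Let $N$ be independent of the $D_n$'s, with $\mathbf P(N=n)=\pi_n\triangleq(1-2^{-p})2^{-pn}$. Then $Z=D_N/\pi_N$ satisfies*

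$$\mathbf EZ=\alpha,\qquad |Z|\le M,\qquad \mathbf P(\tau>t)\le Ct^{-p}\quad(t\ge1), \tag{3}$$

*with $M=b/(1-2^{-p})$. In particular, $\mathbf E\tau<\infty$.*

*Proof of Proposition 1.* Fix $n$. Consider the sequence that equals $(\mathbb I(j\ge n):j\ge0)$ with probability $\delta$ and is zero otherwise. It satisfies the hypothesis if $\delta\le b^{1/b^2}$, where $b=\min(1,b_0,\dots,b_n)$.

Let $K$ be the number of copies inspected at some level $j\ge n$ when the input is the zero sequence. With the same auxiliary randomness, the runs on the two inputs differ with probability at most $\delta\mathbf EK$. Their means differ by $\delta$, so $\delta\le2M\delta\mathbf EK$. Hence $\mathbf E\tau\ge t_n/(2M)$ for every $n$. □

*Proof of Theorem 1.* The product is the likelihood ratio of the original chain with respect to the new one. It is at most

$$\prod_{j<T}\frac{c_jV_j(\tilde S_j)}{V_{j+1}(\tilde S_{j+1})}=\frac{V_0(S_0)}{V_T(\tilde S_T)}\prod_{j<T}c_j.$$

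Both claims follow. □

*Proof of Proposition 2.* The bound on $Z$ is immediate, and $\mathbf EZ=\sum_n\mathbf ED_n$. Markov's inequality gives $\mathbf P(\tau>t)\le C\sum_n2^{-pn}\min(1,(2^n/t)^s)\le Ct^{-p}$. □

## 3 SDE Implementation

Put $\sigma_0=\mu$ and $B_0(t)=t$, and let $\sigma_1,\dots,\sigma_m$ be the columns of $\sigma$. Let $L^0$ be the generator of $X$, and let $L^i=\sigma_i\cdot\nabla$ for $i\ge1$. The *weight* $\|v\|$ of a word $v=v_1\cdots v_l$ in the letters $0,\dots,m$ is its length with zeros counted twice. Write $L^v=L^{v_1}\cdots L^{v_l}$, and define the iterated Itô integrals

$$I_v=\int_{0<t_1<\dots<t_l<1}dB_{v_1}(t_1)\cdots dB_{v_l}(t_l),\qquad I_\emptyset=1.$$

Fix an integer $r\ge3$. Let $\mathcal A=\{vi:\|v\|<r,\ 0\le i\le m\}$ and $a_{vi}=L^v\sigma_i$. We use the one-step map

$$\Phi_h(x,J)=x+\sum_{u\in\mathcal A}h^{\|u\|/2}a_u(x)J_u. \tag{4}$$

Let $X_h$ be obtained by iterating (4) from $x_0$ with independent copies of a random vector $J$. When $J$ has the law of $I=(I_u:u\in\mathcal A)$, this is an Itô–Taylor scheme.

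**Assumption A.** The coefficients $\mu$ and $\sigma$ are $C^r$, and for each $vi\in\mathcal A$ the derivatives of $a_{vi}$ of orders $1,\dots,r-\|v\|$ are bounded.

This holds if $\mu$ and $\sigma$ are bounded together with their first $r$ derivatives. It also holds if they are affine. Below, $k$ is a positive integer. Constants depend only on $r,k,d,m,x_0$, the law of $J$, and bounds on the $|a_u(0)|$ and on the derivatives assumed bounded. These bounds are taken as known.

**Theorem 2.** *Suppose that Assumption A holds, that $|f(0)|\le1$, and that*

$$|f(x)-f(y)|\le(1+|x|+|y|)^k|x-y|.$$

*Then there is an estimator satisfying (3) with $p=r/2$.*

Payoffs depending on a time integral, such as Asian options, are handled by appending the integral to the state. The estimator of Theorem 2 uses iterated integrals, and our sampler for them is far from practical. For smooth payoffs they can be avoided.

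Give the variable $J_u$ degree $\|u\|$. Call $J$ *matching* if it takes finitely many values and has the same moments as $I$ up to degree $r$. Such vectors exist for every $r$ by Tchakaloff's theorem, as in Lyons and Victoir (2004). For $r\le5$, one may use the simplified weak second-order scheme (Kloeden and Platen 1992, Section 14.2). There $J_1,\dots,J_m$ are independent, equal to $\pm\sqrt3$ with probability $1/6$ each and to $0$ otherwise, and

$$J_0=1,\quad J_{00}=\tfrac12,\quad J_{i0}=J_{0i}=\tfrac12J_i,\quad J_{ij}=\tfrac12(J_iJ_j+R_{ij})\qquad(i,j\ge1).$$

Here $R_{ii}=-1$, the $R_{ij}=-R_{ji}$ for $i<j$ are independent fair signs, and all other $J_u$ vanish.

**Theorem 3.** *Let $r\ge4$. Suppose that Assumption A holds and that each $a_u$, $u\in\mathcal A$, has bounded derivatives of orders $1,\dots,r+1$. Suppose that $f\in C^{r+1}$ and $|\nabla^lf(x)|\le(1+|x|)^k$ for $0\le l\le r+1$. Then, for any matching $J$, there is an estimator built from steps of (4) and discrete rv's that satisfies (3) with $p=(r-1)/2$.*

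No strong convergence is involved in Theorem 3.

In both theorems, one can also run the ordinary scheme with $h=2^{-n_0}$ and randomize only over the levels $n>n_0$. The proofs then give an unbiased estimator

$$f(X_h(1))+R_h,\qquad |R_h|\le Ch^p\ \text{ a.s.},$$

with expected work $O(1/h)$. Thus the bias is removed by a correction that never exceeds the order of the a priori error bound.

The proofs use two lemmas. Put $\epsilon=h^{1/2}\le1$. Write $O_*(\epsilon^j)$ for a quantity bounded by $C\epsilon^j(1+|x|+|J|+|J'|)^{k_0}$, where $k_0$ depends only on $r$.

**Lemma 1.** *Let $J$, $J'$ and $J''$ be the iterated integrals of $B$ over $[0,h]$, $[h,2h]$ and $[0,2h]$, each rescaled to have the law of $I$. Under Assumption A, the defect*

$$e_h(x)=\Phi_h(\Phi_h(x,J),J')-\Phi_{2h}(x,J'')$$

*satisfies $e_h(x)=O_*(\epsilon^{r+1})$ and $\mathbf E[e_h(x)\mid J]=O_*(\epsilon^{r+2})$ a.s.*

*Proof.* Let $j<r$, and let $g$ have bounded derivatives of orders $1,\dots,j+1$. With $J_\emptyset=1$, we claim that

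$$g(\Phi_h(x,J))=\sum_{\|w\|\le j}\epsilon^{\|w\|}L^wg(x)J_w+O_*(\epsilon^{j+1}). \tag{5}$$

Taylor's formula writes the left side as $\sum_{l\le j}\epsilon^lp_l(J)+O_*(\epsilon^{j+1})$. Here the $p_l$'s are polynomials that do not depend on $\epsilon$.

Suppose first that $g,\mu,\sigma$ are smooth and compactly supported. The Itô–Taylor expansion (Kloeden and Platen 1992, Theorem 5.5.1), applied to $X(h)$ and $g(X(h))$ with $X(0)=x$, gives (5) with a remainder that is $O(\epsilon^{j+1})$ in $L^2$. Comparing powers of $\epsilon$ yields $p_l(J)=\sum_{\|w\|=l}L^wg(x)J_w$ on the support of $J$. This identity involves only finitely many derivatives at $x$, and any values of these are attained by smooth compactly supported functions. It therefore holds in general, proving (5).

Splitting each iterated integral at time $h$ gives

$$\Phi_{2h}(x,J'')=\Phi_h(x,J)+\sum_{vi\in\mathcal A}\epsilon^{\|vi\|}J'_{vi}\sum_{\|w\|<r-\|v\|}\epsilon^{\|w\|}a_{wvi}(x)J_w. \tag{6}$$

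By (5) with $g=a_{vi}$, the inner sum is $a_{vi}(\Phi_h(x,J))+O_*(\epsilon^{r-\|v\|})$. The word $vi$ thus contributes $O_*(\epsilon^{r+2})$ to the defect if $i=0$. If $i\ge1$, it contributes $O_*(\epsilon^{r+1})$, with conditional mean zero because $\mathbf EJ'_{vi}=0$. □

**Lemma 2.** *Fix $s\ge1$ and a degree bound. There is an algorithm that, given a polynomial $Q$ within this bound with $Q(I)>0$ a.s., samples from $Q(z)\mathbf P(I\in dz)/\mathbf EQ(I)$. The $L^s$ norm of its work is bounded uniformly in $Q$.*

Lemma 2 is proved in the supplement and is needed only for Theorem 2.

We next describe how the Lyapunov inequalities will be checked. Say that a random update $\Xi\to\Xi'$ of a vector is *controlled by* a number $W$ if

$$|\Xi|\le CW,\qquad \mathbf E|\Xi'-\Xi|^2\le ChW^2,\qquad|\mathbf E(\Xi'-\Xi)|\le ChW.$$

Expanding the square then gives

$$\mathbf E|\Xi'|^2\le|\Xi|^2+ChW^2. \tag{7}$$

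The last two conditions hold if $\Xi'-\Xi$ is a sum of boundedly many terms of the form

$$\epsilon^{\|u_1\|+\dots+\|u_l\|}J_{u_1}\cdots J_{u_l}\,\zeta,\qquad l\ge1,\quad|\zeta|\le CW, \tag{8}$$

with $\zeta$ nonrandom. Indeed, the only terms without a factor $\epsilon^2$ are multiples of $J_1,\dots,J_m$, which have mean zero.

For example, let $\hat x=(1,x)^{\otimes k}$, so that $|\hat x|^2=(1+|x|^2)^k$. Since the $a_u$'s grow at most linearly, the update of $\hat x$ under (4) is controlled by $|\hat x|$, for any $k$. This has two consequences.

First, Theorem 1 with $V=|\hat x|^2$ gives a bounded $D_0$ with mean $\mathbf Ef(X_1(1))$.

Second, all moments of $X_h(1)$ are bounded uniformly in $h$. The increments of (4) have mean $h\mu(x)+o(h)$, covariance $h\sigma\sigma^\top(x)+o(h)$ and fourth moment $O(h^2)$, locally uniformly in $x$. Hence $X_h(1)\Rightarrow X(1)$ (Stroock and Varadhan 1979, Theorem 11.2.3), and

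$$\alpha_n\triangleq\mathbf Ef(X_{2^{-n}}(1))\to\alpha.$$

It remains to construct, for $n\ge1$ and $h=2^{-n}$, a rv $D_n$ with mean $\alpha_n-\alpha_{n-1}$ that meets the bounds in Proposition 2.

*Proof of Theorem 2.* We may assume that $k\ge k_0$. Drive the schemes with steps $h$ and $2h$ by the same Brownian motion. At an even multiple of $h$, let $x$ and $y$ be their positions, and put

$$\Xi=\Xi(x,y)=\big(\hat x,\ \hat y,\ \epsilon^{-r}(x-y)\big),\qquad V=|\Xi|^2.$$

Let $J$ and $J'$ drive the next two fine steps. After the first, take the state of the chain to be $(x,y,J)$. Put $\bar x=\Phi_h(x,J)$, $\bar y=\Phi_h(y,J)$ and $\bar\Xi=\Xi(\bar x,\bar y)$. Because the $a_u$'s are Lipschitz, the update $\Xi\to\bar\Xi$ has the form (8) with $W=|\Xi|$.

After the second step the positions are $x'=\Phi_h(\bar x,J')$ and $y'=\Phi_{2h}(y,J'')$. We claim that, conditionally on $J$, the update $\bar\Xi\to\Xi'=\Xi(x',y')$ is controlled by

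$$W=|\Xi|(1+|J|^2)^q$$

for a fixed integer $q$. Clearly $|\bar\Xi|\le CW$, and the first component is handled as before. For the second, (6) writes $y'-\bar y$ as a sum of terms $\epsilon^{\|u\|}J'_u\zeta$ with $|\zeta|\le C(1+|y|)(1+|J|)$. The same bound holds for $1+|\bar y|$, so (8) applies. The third component changes by

$$\sum_{u\in\mathcal A}\epsilon^{\|u\|}J'_u\,\epsilon^{-r}\big(a_u(\bar x)-a_u(\bar y)\big)+\epsilon^{-r}e_h(y).$$

The sum has the form (8). By Lemma 1, the last term is $O_*(\epsilon)$ with conditional mean $O_*(\epsilon^2)$. As $k\ge k_0$, the claim follows.

By (7), there is a constant $C_1$ such that

$$\mathbf E[|\Xi'|^2\mid J]\le\bar V\triangleq|\bar\Xi|^2+C_1hW^2,\qquad \mathbf E\bar V\le(1+Ch)V.$$

Use $V$ at even times and $\bar V$ at odd times in Theorem 1. At time $1$,

$$|f(x)-f(y)|\le C(|\hat x|+|\hat y|)\,|x-y|\le Ch^{r/2}V.$$

The initial value of $V$ is $2|\hat x_0|^2$, so $|D_n|\le Ch^{r/2}(1+Ch)^{1/h}\le Ch^{r/2}$.

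Finally, $\bar V$ is a polynomial of bounded degree in $J$. By (6), $|\Xi'|^2$ is such a polynomial in $J'$ once $J$ is fixed. The normalizing constants in (2) are therefore computed from a fixed finite list of moments of $I$, and Lemma 2 generates each transition. Taking $s>r/2$ there, Minkowski's inequality bounds the $L^s$ norm of the work for $D_n$ by $C2^n$. Proposition 2 completes the proof. □

The next proof refines one randomly chosen time step, a device used by Alfonsi and Bally (2021) to build high-order biased schemes. We enumerate all outcomes of that step, so that the local error is small on every path. Theorem 1 then keeps it small.

*Proof of Theorem 3.* Let $F$ be the transition operator for two steps of size $h$, let $G$ be that for one step of size $2h$, and put $T=2^{n-1}$. Then

$$\alpha_n-\alpha_{n-1}=\sum_{j=0}^{T-1}G^j(F-G)F^{T-1-j}f(x_0).$$

This is the mean of the output of the following procedure.

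1. Choose $j$ uniformly from $\{0,\dots,T-1\}$, and take $j$ coarse steps to reach a point $x$.
2. Replace $x$ by the finite signed measure $F(x,\cdot)-G(x,\cdot)=\sum_{i\ge1}w_i\delta_{x_i}$, listing each outcome separately. Thus $\sum_iw_i=0$ and $\sum_i|w_i|=2$.
3. Move the points $x_i$ to time $1$ by fine steps, using the same $J$ for all of them at each step.
4. Return $T\sum_iw_if(x_i)$.

We apply Theorem 1 conditionally on $j$. During step 3, put $z_i=x_i-x_1$ and $\nu_l=\sum_iw_iz_i^{\otimes l}$. Let $V=|\Xi|^2$, where

$$\Xi=\Big((\hat x_i)_i,\ \epsilon^{-r-1}(\nu_l)_{1\le l\le r},\ \epsilon^{-r-1}\big(z_i^{\otimes(r+1)}\big)_i\Big).$$

Taylor's formula at $x_1$ gives

$$\Big|\sum_iw_if(x_i)\Big|\le C\max_i|\hat x_i|\Big(\sum_{l\le r}|\nu_l|+\max_i|z_i|^{r+1}\Big)\le C\epsilon^{r+1}V. \tag{9}$$

We first show that each update in step 3 is controlled by $|\Xi|$. A fine step sends $z=z_i$ to

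$$z+\sum_u\epsilon^{\|u\|}J_u\big(a_u(x_1+z)-a_u(x_1)\big).$$

The change in $z^{\otimes l}$ is therefore a sum of terms as in (8), with $\zeta=H(z)$. Here $H$ is a tensor product of $l$ factors, each equal to $z$ or to some $a_u(x_1+z)-a_u(x_1)$. Since $|H(z)|\le C|z|^l$, this settles the components with $l=r+1$.

For $l\le r$, let $H_r$ be the Taylor polynomial of $H$ of degree $r$ at $0$. Its coefficients are bounded, and

$$|H(z)-H_r(z)|\le C|z|^{r+1}.$$

This follows from Taylor's formula for $|z|\le1$, and from the growth of both terms for $|z|>1$. Hence $|\sum_iw_iH(z_i)|\le C\epsilon^{r+1}|\Xi|$, which settles the components $\nu_l$. By (7), each step multiplies $V$ by at most $1+Ch$ in expectation.

We next bound $V$ just after step 2. Let $\xi$ and $\eta$ be the displacements from $x$ under two fine steps and one coarse step. We claim that

$$|\mathbf E\xi^{\otimes l}-\mathbf E\eta^{\otimes l}|\le C\epsilon^{r+1}(1+|x|)^{k_0},\qquad 0\le l\le r. \tag{10}$$

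By Taylor's formula, $\xi^{\otimes l}$ and $\eta^{\otimes l}$ are polynomials of degree at most $r$ in the driving vectors, up to $O_*(\epsilon^{r+1})$. As $J$ is matching, it suffices to prove (10) for the true iterated integrals. In that case $\xi$ and $\eta$ are $O_*(\epsilon)$, and Lemma 1 couples them within $O_*(\epsilon^{r+1})$. This proves (10).

Now (10) bounds the moments of the signed measure about $x$. Since every $x_i-x$ is $O_*(\epsilon)$, the binomial theorem transfers these bounds to the moments about $x_1$. Thus $V\le C(1+|x|^2)^{k'}$ after step 2, for some integer $k'$ depending on $k$ and $r$. During step 1 we use the Lyapunov function $(1+|x|^2)^{k'}$.

In Theorem 1, step 2 contributes a factor $C$, and each of the at most $1/h$ other transitions contributes $1+Ch$. With (9), this gives

$$|D_n|\le CT\epsilon^{r+1}\le Ch^{(r-1)/2}.$$

Each transition in (2) is a choice among boundedly many outcomes, so the work is $O(2^n)$. Proposition 2 applies. □

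## 4 The Optimal Tail for the Work

We now consider arbitrary algorithms that learn about $\mu$ and $\sigma$ by evaluating them and their derivatives at adaptively chosen points. The payoff may be known completely. Let $\mathcal C_r$ be the class of equations (1) with $x_0=0$ in which the entries of $\mu$ and $\sigma$, and their partial derivatives up to order $r$, are bounded by $1$.

We first note that Theorem 2 could not have been obtained by exact sampling.

**Proposition 3.** *For $d\ge2$, no algorithm that halts a.s. generates $X(1)$ exactly for every equation in $\mathcal C_r$.*

*Proof.* Take $\sigma=0$ and $\mu(x)=(1,g(x_1),0,\dots,0)$. The second coordinate of $X(1)$ is then $\int_0^1g$. When $g=0$, some rational subinterval of $(0,1)$ is left unexamined with positive probability. Adding a small positive bump there changes $X(1)$, but does not change the output on that event. □

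**Theorem 4.** *Let $r\ge1$, $d=4$ and $m=3$. Suppose that an algorithm satisfies (3), with fixed $M$, $C$ and $p$, for every equation in $\mathcal C_r$ and every $1$-Lipschitz $f$ with $|f|\le1$. Then $p\le(r+1)/2$.*

For $r\ge3$, the best tail exponent in these dimensions therefore lies between $r/2$ and $(r+1)/2$. The proof hides a biased coin in the drift. It then uses the principle, familiar from Nacu and Peres (2005), that only smooth functions of the bias can be simulated quickly.

*Proof.* Suppose that $p>(r+1)/2$, and choose $\gamma<2$ with $\gamma p>r+1$. Let $b\ge0$ be a smooth function supported in $(0,1)^3$, with $\bar b=\int b>0$ and with all derivatives of orders $0,\dots,r$ bounded by $1$. For small $\delta>0$ and signs $\theta_i$, put

$$g(x)=\delta^r\sum_{i\in\mathbb Z^3}\theta_i\,b(x/\delta-i).$$

The process $X(t)=(B(t),\int_0^tg(B(s))\,ds)$ solves an equation in $\mathcal C_r$. Its last coordinate at time $1$ is

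$$\delta^r\sum_i\theta_iT_i,\qquad T_i=\int_0^1b(B(s)/\delta-i)\,ds.$$

Let the $\theta_i$'s be independent with mean $\beta$, and write $\mathbf E_\beta$ for expectation that includes them. In three dimensions,

$$\mathbf E\sum_iT_i^2\le\int_0^1\!\!\int_0^1\mathbf P(|B(s)-B(u)|\le\sqrt3\delta)\,ds\,du\le C\int_0^1\min(1,\delta^3s^{-3/2})\,ds\le C\delta^2.$$

Also, $\sum_ib(\cdot-i)-\bar b=\frac12\Delta\chi$ for a smooth periodic $\chi$. Itô's formula for $\delta^2\chi(B/\delta)$ gives $\|\sum_iT_i-\bar b\|_2\le C\delta$. Together these show that

$$\mathbf E_\beta\Big|\sum_i\theta_iT_i-\beta\bar b\Big|\le C_0\delta$$

for a constant $C_0$ independent of $\beta$ and $\delta$.

Set $a=4C_0\delta^{r+1}$, $\omega=\bar b/(4C_0\delta)$ and $f(x)=a\cos(x_4/a)$. By unbiasedness,

$$|\mathbf E_\beta Z-a\cos\omega\beta|\le a/4.$$

Let $t=\lceil\delta^{-\gamma}\rceil$ and $H(\beta)=\mathbf E_\beta[Z;\tau\le t]$. Since $MCt^{-p}=o(a)$, for small $\delta$ we have

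$$|H(\beta)-a\cos\omega\beta|\le a/2. \tag{11}$$

Each evaluation reveals at most one sign, and the signs are independent with mean $\beta$ in their order of discovery. Hence

$$H(\beta)=\sum_{s\in\{-1,1\}^t}z(s)\prod_{j=1}^t\frac{1+\beta s_j}2,\qquad|z(s)|\le M,$$

where $z$ does not depend on $\beta$. For complex $\beta$ with $|\mathrm{Re}\,\beta|\le\frac12$ and $|\mathrm{Im}\,\beta|\le t^{-1/2}$, we have $(|1+\beta|+|1-\beta|)/2\le1+1/t$, and so $|H(\beta)|\le eM$. Cauchy's estimate gives $|H^{(K)}|\le C_KMt^{K/2}$ on $[0,\frac14]$.

Consider the $K$'th difference of $H$ at the points $j\pi/\omega$, $0\le j\le K$. By (11), its absolute value is at least $2^{K-1}a$. By the derivative bound, it is $O((\sqrt t/\omega)^K)=O(\delta^{K(1-\gamma/2)})$. Choosing $K$ with $K(1-\gamma/2)>r+1$ and letting $\delta\to0$ gives a contradiction. □

## 5 Consequences for Exact Sampling

The mean $\bar\alpha_n$ of $n$ replicates of $Z$ satisfies

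$$\mathbf P(|\bar\alpha_n-\alpha|>\eta)\le2\exp(-n\eta^2/2M^2)$$

for every $n$ and $\eta>0$, at expected work $O(n)$. Boundedness also gives access to the following Bernoulli factory.

**Result 1** (Nacu and Peres 2005, Theorem 1). For each $\eta>0$, there is an algorithm that turns independent Bernoulli($\theta$) rv's into a Bernoulli($2\theta$) rv for all $\theta\in[0,\frac12-\eta]$. The number of inputs has a geometric tail, uniformly in $\theta$.

**Theorem 5.** *Under the conditions of Theorem 2 or Theorem 3, each of the following can be generated with finite expected work:*

*a) a bounded nonnegative unbiased estimator of $\alpha$, given $c>0$ with $\alpha\ge c$;*

*b) a Bernoulli($\alpha$) rv, given $c>0$ with $c\le\alpha\le1-c$;*

*c) an exact sample of $X(1)+\xi$, where $\xi$ is independent of $X$ and has a Student density $\psi(y)\propto(1+|y|^2/\eta^2)^{-\beta}$, for any $\eta>0$ and $\beta>d/2$.*

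Part c contrasts with Proposition 3. The solution cannot be sampled exactly, but it can be once an arbitrarily small independent error of known law is added.

*Proof.* Enlarge $M$ to a power of $2$ with $M\ge2$. A coin with conditional success probability $(M-Z)/2M$ has success probability $(1-\alpha/M)/2\le\frac12-c/2M$. Doubling by Result 1 and taking the complement gives a Bernoulli($\alpha/M$) rv. Multiplying it by $M$ proves part a, and $\log_2M$ further doublings prove part b. The expected work is finite by Wald's identity.

For part c, put $f_y(x)=\psi(y-x)/\psi(y)$. The inequality $1+|u+v|^2\le2(1+|u|^2)(1+|v|^2)$ gives

$$C^{-1}(1+|x|)^{-2\beta}\le f_y(x)\le C(1+|x|)^{2\beta},$$

with $C$ independent of $y$. Moreover $|\nabla^l\psi|\le C_l\psi$. Hence a fixed multiple of $f_y$ satisfies the payoff condition of either theorem, and $\mathbf Ef_y(X(1))\ge c>0$, both uniformly in $y$.

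Propose $y$ from $\psi$, and accept it with probability $\mathbf Ef_y(X(1))/M$ using the coin just constructed. The accepted value has density $\mathbf E\psi(y-X(1))$. The expected number of proposals is $M$, and each has uniformly bounded expected work. □

Several questions remain. We have not closed the gap of $1/2$ between the exponents in Theorems 2 and 4, and we do not know whether one or two derivatives suffice for finite expected work. The results do not cover barrier or lookback payoffs, or square-root coefficients. Finally, our bound on $M$ grows exponentially with the derivative bounds, and we have not tested the estimators numerically.

## Supplement: Proof of Lemma 2

We compute a density numerically and refine it until an acceptance-rejection test is decided, as in the series method of Devroye (1986). The algorithm contains finitely many constants, which depend only on $m$, $r$, $s$ and the degree bound.

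*A smooth density.* Work in the tensor algebra on $e_0,\dots,e_m$, truncated above weight $r+1$. Let $S(t)$ be the Stratonovich signature of $(t,B(t))$, and put $U(t)=\exp(-te_0)S(t)$. Then $U(t)$ lies in the nilpotent group whose Lie algebra is the Lie ideal generated by $e_1,\dots,e_m$. Identify this group with $\mathbb R^\ell$ by exponential coordinates. The vector $I$ is a polynomial function of $U(1)$, and

$$dU=A_0(U)\,dt+\sum_{i\ge1}A_i(U)\circ dB_i,\qquad A_0(U)=Ue_0-e_0U,\quad A_i(U)=Ue_i.$$

The fields $A_i$, $i\ge1$, are left-invariant, and $A_0$ is linear and nilpotent in these coordinates. All are therefore polynomial and divergence-free. The flow is

$$y\mapsto y_tU(t),\qquad y_t=\exp(-te_0)\,y\exp(te_0).$$

It preserves volume. Both it and its inverse $\Theta_t$ are polynomial maps whose coefficients have all moments, uniformly over $t\le1$.

Bracketing $A_0$ with the left-invariant field of $v$ gives that of $\pm[e_0,v]$, so the parabolic Hörmander condition holds. The inverse Malliavin matrix of $U(1)$ then has all moments (Hairer 2011). Consequently $U(1)$ has a density $g$ in the Schwartz class (Nualart 2006, Proposition 2.1.5).

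*Computing the density.* We claim that, for every integer $K$, $g(x)$ can be computed to within $C_K\delta^K$, uniformly in $x$, with work $C_K\delta^{-c}$. The exponent $c$ does not depend on $K$.

Let $\phi$ be a polynomial times a Gaussian density, with integral $1$ and vanishing moments of orders $1,\dots,K-1$. Put $\phi_\delta=\delta^{-\ell}\phi(\cdot/\delta)$ and $v(t,x)=\mathbf E\phi_\delta(\Theta_t(x))$. Then $v$ solves the forward equation

$$\partial_tv=\mathcal Lv,\qquad\mathcal L=\tfrac12\sum_{i\ge1}A_i^2-A_0,$$

and $v(1,x)=\int\phi_\delta(y)g(y_1^{-1}x)\,dy$. Since $g$ is Schwartz, the $y$-derivatives of $g(y_1^{-1}x)$ are bounded by polynomials in $y$, uniformly in $x$. Taylor's formula gives $\|v(1)-g\|_\infty\le C_K\delta^K$.

Let $\|v\|_{(j)}=\sum_{|a|+|b|\le j}\|x^a\partial^bv\|_{L^2}$. The chain rule and a change of variables give $\|v(t)\|_{(j)}\le C_{j,K}\delta^{-j-\ell}$. Let $\Pi$ be the projection onto the Hermite functions of degree at most $n=\lceil\delta^{-4}\rceil$. We use the standard bounds

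$$\|(1-\Pi)v\|_{(i)}\le Cn^{-(j-i)/2}\|v\|_{(j)},\qquad\|\Pi v\|_{(i)}\le Cn^{i/2}\|v\|_{(0)},\qquad\|v\|_\infty\le C\|v\|_{(\ell)},$$

where $j\ge i$. Taking $j$ large shows that, for each $i$, $\|(1-\Pi)v(t)\|_{(i)}$ decays faster than every power of $\delta$.

Put $v_n(t)=\exp(t\Pi\mathcal L\Pi)\Pi\phi_\delta$. The error $w=\Pi v-v_n$ satisfies

$$\partial_tw=\Pi\mathcal Lw+\Pi\mathcal L(1-\Pi)v,\qquad w(0)=0.$$

The $A_i$'s are skew-symmetric, so $\langle\mathcal Lw,w\rangle\le0$. Hence

$$\|w(1)\|_{(0)}\le\int_0^1\|\mathcal L(1-\Pi)v(t)\|_{(0)}\,dt,$$

which also decays faster than every power of $\delta$. It follows that $\|v_n(1)-g\|_\infty\le C_K\delta^K$.

The matrix of $\Pi\mathcal L\Pi$ is given by the Hermite recurrences, and its size and norm are bounded by fixed powers of $n$. The coefficients of $\Pi\phi_\delta$ are Gaussian integrals of polynomials. Truncating the exponential series after $C_Kn^{c'}$ terms, for a fixed $c'$, adds an exponentially small error. This proves the claim.

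*Acceptance-rejection.* We must sample from $qg$, where $q$ is a polynomial of bounded degree with $qg\ge0$ and $\int qg=1$. By equivalence of norms in finite dimensions, $|q(x)|\le C(1+|x|)^C$, uniformly in $q$. Let $\rho$ be a product of Cauchy densities, so that $qg\le C_2\rho$ for a constant $C_2$.

Draw $x$ from $\rho$ and an independent uniform rv $u$, and accept if $uC_2\rho(x)<q(x)g(x)$. Decide this test by taking $\delta=2^{-1},2^{-2},\dots$ in turn. It remains undecided at $\delta$ with probability at most

$$\mathbf E\min\big(1,\ C_K\delta^K(1+|x|)^C/\rho(x)\big)\le C_K'\delta^{aK}.$$

Here $a>0$ does not depend on $K$, because Cauchy rv's have moments of small positive order. If $aK>cs$, the work for one trial is therefore bounded in $L^s$. Each trial succeeds with probability $1/C_2$, so Minkowski's inequality gives the same conclusion for the total work. □
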